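\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Hypothesis}{Hypothesis}
\newtheorem{Remark}{Remark}
\newcommand{\Z}{\mathcal Z}
\newcommand{\PP}{\mathcal P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\Sq}{\mathcal S_q}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbf L}
\newcommand{\MM}{\mathbf M}

\title{Approximate Controllability of Impulsive Fractional Stochastic Systems with Mixed Noise and Linearly Growing Memory Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study impulsive Caputo systems of order $q\in(1/2,1]$ with a sectorial generator, infinite delay, Lipschitz coefficients, Wiener noise, and additive fractional noise with Hurst parameter $H\in(1/2,1)$. The usual test for approximate controllability requires bounded drift and diffusion coefficients. We allow the drift to contain, in addition, a deterministic scalar linear memory term of any size, which need only be bounded and measurable in time. Such a system is approximately controllable by adapted controls if and only if its linear part \emph{without} this memory term is. A Kalman-type condition permits such terms in the diffusion too. For $q<1$, an additional condition is then really needed: in a fractional diffusion equation on an interval, a nonzero constant multiplicative noise destroys approximate controllability whenever the control region misses a subinterval. An example illustrates the three results.
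\end{abstract}

\section{Introduction}

Fractional time derivatives are a standard way of building memory into an evolution law, for instance in anomalous diffusion and viscoelasticity \cite{KST}. Random inputs may have memory as well. This is often modeled by a fractional Brownian motion (fBm) with Hurst parameter $H>1/2$, whose increments are positively correlated \cite{BH}.

An evolution may also be interrupted by interventions of positive duration. Hern\'andez and O'Regan \cite{HO} described these by non-instantaneous impulses.

A control system is approximately controllable if its terminal states are dense. For semilinear stochastic systems, this property is commonly deduced from that of the linear part when the remaining coefficients are uniformly bounded \cite{Mah,SSA}. Hakkar, Dhayal, Debbouche and Torres \cite{HDDT} gave a theorem of this kind for the system
\begin{equation}\label{sys}
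\begin{cases}
{}^cD_t^qz(t)=\PP z(t)+\A u(t)+\F(t,z_t)+\G(t,z_t)\dfrac{d\W}{dt}+\sigma(t)\dfrac{d\mathcal B^H}{dt},&t\in\bigcup_{i=0}^m(s_i,t_{i+1}],\\
z(t)=\mathcal K_i(t,z_t),&t\in(t_i,s_i],\ 1\le i\le m,\\
z_0=\phi\in\mathcal D_h.
\end{cases}
\end{equation}
Here $0=s_0<t_1<s_1<\dots<s_m<t_{m+1}=T$, the history is $z_t(\theta)=z(t+\theta)$ for $\theta\le0$, and $\A:\mathcal U\to\Z$ is a bounded operator between real separable Hilbert spaces. Their theorem involves smallness and equicontinuity conditions, and its proof uses the uniform boundedness of $\F$ and $\G$. Boundedness excludes every nonzero linear delay term, including those in the example of \cite{HDDT}.

Unbounded terms have been treated in particular settings. Naito \cite{Nai} used a condition on the range of the control operator. For deterministic linear equations, approximate controllability is known for fractional diffusion \cite{FY}, for heat equations with convolution memory \cite{BI,HP}, and for a class of convolution equations of fractional type \cite{Pan}. For $q=1$, L\"u \cite{Lu} proved that one localized control suffices for the stochastic heat equation with a space-independent multiplicative noise; see also \cite{LW}. More general coefficients can be handled with a second control in the diffusion \cite{LuW}. With one control, a space-dependent noise can destroy null controllability \cite{HL}.

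We prove three results for \eqref{sys}, assuming a sectorial generator, Lipschitz coefficients, and solvability for at least one control.
\begin{enumerate}
\item Suppose that $\G$ is bounded and that $\F$ is a bounded term plus a deterministic linear memory term. The coefficients of the memory term are scalars or, more generally, operators that commute with $\PP$ and preserve $\overline{\operatorname{Ran}\A}$. Then \eqref{sys} is approximately controllable if and only if ${}^cD_t^qz=\PP z+\A u$ is (Theorem~\ref{main}). No smallness, compactness, convolution structure or continuity in time is required.
\item A scalar linear memory term is also allowed in $\G$ under a Kalman-type condition (Theorem~\ref{kalman}).
\item For $q<1$, the first result does not extend to such $\G$. We obtain an obstruction for a constant multiplicative noise and for a noise with exponential memory (Theorem~\ref{neg}). It applies to the example of \cite{HDDT} whenever the control region misses an interval.
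\end{enumerate}
The first result contains the controllability theorem of \cite{HDDT}. Unlike \cite{BI,HP,Pan}, it covers nonconvolution kernels and variable delays, although we do not consider memory in the principal part. The third result shows that the theorem of \cite{Lu} has no analogue for $1/2<q<1$. To our knowledge, both are new.

Several ideas are borrowed. Acting only on a short final interval is the device of Bashirov and Ghahramanlou \cite{BG}, and absorbing terms in the range of $\A$ goes back at least to \cite{Nai}. Exponential solutions with a large real parameter are familiar from the enclosure method \cite{Ike}. The rank condition is of Triggiani's type \cite{Tri}. Lemma~\ref{runge} is a quantitative version, for analytic data, of the approximation phenomenon in \cite{DSV,Buc}; see \cite{RS} for related estimates.

Section~\ref{s2} fixes the setting, and Section~\ref{s3} deals with solvability. The positive results are proved in Section~\ref{s4} and the obstruction in Section~\ref{s5}. Section~\ref{s6} contains the example, and Section~\ref{s7} concludes.

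\section{Preliminaries}\label{s2}

Let $1/2<q\le1$ and $\mathcal J=[0,T]$. Let $\W$ be a $Q_1$-Wiener process in a separable Hilbert space $\mathcal Y_1$, and $\mathcal B^H$ an independent $Q_2$-fBm in a separable Hilbert space $\mathcal Y_2$. The $Q_j$ have finite trace, $Q_1\ne0$, and $H\in(1/2,1)$. We write $\mathcal L_2^j$ for the space of $Q_j$-Hilbert--Schmidt operators into $\Z$, and $(\mathscr F_t)$ for the completed filtration of the two noises.

Put $\mathbb L=L^2(\Omega,\mathscr F_T;\Z)$ and $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$. Since the noises have continuous paths,
\begin{equation}\label{left}
\bigcup_{a<T}L^2(\Omega,\mathscr F_a;\Z)\quad\text{is dense in }\mathbb L.
\end{equation}
The symbol $L^2_{\mathscr F}$ denotes square integrable predictable processes. The admissible controls are the elements of $L^2_{\mathscr F}(0,T;\mathcal U)$. We refer to \cite{DZ} for the It\^o isometry and the stochastic Fubini theorem. For deterministic $\Psi$ one has \cite{BH}
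\begin{equation}\label{fbm}
\E\Big\|\int_0^t\Psi\,d\mathcal B^H\Big\|^2\le2Ht^{2H-1}\int_0^t\|\Psi(r)\|^2_{\mathcal L_2^2}\,dr.
\end{equation}

Let $h:(-\infty,0]\to(0,\infty)$ be continuous, with $\varpi=\int_{-\infty}^0h<\infty$. The phase space $\mathcal D_h$ consists of the Borel maps $\psi:(-\infty,0]\to\mathbb L$ such that
\[
\|\psi\|_{\mathcal D_h}=\int_{-\infty}^0h(r)\sup_{r\le\theta\le0}\|\psi(\theta)\|_2\,dr<\infty.
\]
The datum $\phi$ is $\mathscr F_0$-measurable. Let $\mathcal D_T$ be the set of $z:(-\infty,T]\to\mathbb L$ with $z_0=\phi$ that are bounded, Borel and adapted on $\mathcal J$.

For $0\le a<T$, let $\mathcal X_a$ be the Banach space of bounded, Borel, adapted maps $x:(a,T]\to\mathbb L$, with norm $\|x\|_\infty=\sup_t\|x(t)\|_2$. Functions on $(a,T]$ are always extended by zero to the left. Thus
\begin{equation}\label{phase}
\|x_t\|_{\mathcal D_h}\le\varpi\sup_{r\le t}\|x(r)\|_2,\qquad x\in\mathcal X_a.
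\end{equation}
We write $g_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ and
\[
(S*f)(t)=\int_0^tS(t-r)f(r)\,dr,\qquad (S\diamond G)(t)=\int_0^tS(t-r)G(r)\,d\W(r).
\]

\begin{Definition}
A closed, densely defined operator $\PP$ is \emph{$q$-sectorial} if there are $\omega\ge0$ and $\theta_0\in(q\pi/2,\pi)$ such that $R(\zeta)=(\zeta-\PP)^{-1}$ exists on the complexification of $\Z$ and satisfies $\|R(\zeta)\|\le C/|\zeta-\omega|$ for $\zeta\ne\omega$, $|\arg(\zeta-\omega)|\le\theta_0$.
\end{Definition}

For such an operator, contour integration defines families $\mathcal T_q$ and $\Sq$ with Laplace transforms $\lambda^{q-1}R(\lambda^q)$ and $R(\lambda^q)$; see \cite{Baj,Pru}. They are analytic in operator norm for $t>0$ and exponentially bounded at infinity. On $(0,T]$ they satisfy $\|\mathcal T_q(t)\|\le\mathcal M_1$ and $\|\Sq(t)\|\le\mathcal M_2t^{q-1}$.

For real $\zeta>\omega$, let $k_\zeta(t)=t^{q-1}E_{q,q}(\zeta t^q)$, whose transform is $(\lambda^q-\zeta)^{-1}$. Comparing transforms gives
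\begin{equation}\label{ids}
\Sq=g_qI+\PP(g_q*\Sq),\qquad \Sq*k_\zeta=k_\zeta R(\zeta)-\Sq R(\zeta).
\end{equation}
If $f$ and $G$ vanish for $t\le T-\delta$, then
\begin{equation}\label{short}
\|\Sq*f\|_\infty\le C\delta^q\|f\|_\infty,\qquad
\|\Sq\diamond G\|_\infty\le C\delta^{q-1/2}\|G\|_\infty.
\end{equation}
Also $\|\Sq*f\|_\infty\le C\|f\|_{L^2_{\mathscr F}}$. These convolutions are mean-square continuous, because translation is continuous in $L^2$.

\begin{Lemma}\label{volt}
Let $S$ be a norm continuous operator family with $\|S(t)\|\le\mathcal M_2t^{q-1}$. Let $F$ and $G$ map $\mathcal X_a$ to bounded, Borel, adapted functions with values in $\mathbb L$ and $L^2(\Omega;\mathcal L_2^1)$, respectively, and suppose that
\[
\|F(x)(t)-F(x')(t)\|_2+\|G(x)(t)-G(x')(t)\|_2\le\ell\sup_{r\le t}\|x(r)-x'(r)\|_2.
\]
For each $y\in\mathcal X_a$, the equation $x=y+S*F(x)+S\diamond G(x)$ has a unique solution in $\mathcal X_a$. The map $y\mapsto x$ is Lipschitz, with a constant depending only on $\ell,\mathcal M_2,q,T$.
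\end{Lemma}

\begin{proof}
In the norm $\sup_te^{-\lambda t}\|x(t)\|_2$, the right side is Lipschitz in $x$ with constant at most
\[
\mathcal M_2\ell\big[\Gamma(q)\lambda^{-q}+\Gamma(2q-1)^{1/2}(2\lambda)^{1/2-q}\big].
\]
This is less than $1/2$ for large $\lambda$.
\end{proof}

\section{Solvability Results}\label{s3}

For $\Psi=\F,\G,\mathcal K_i$, we always assume that $t\mapsto\Psi(t,z_t)$ is Borel for $z\in\mathcal D_T$, and that $\Psi(t,\psi)$ is $\mathscr F_r$-measurable whenever all the $\psi(\theta)$ are. We use the following hypotheses.

\begin{Hypothesis}[H1]
The operator $\PP$ is $q$-sectorial.
\end{Hypothesis}

\begin{Hypothesis}[H2]
The maps $\F(t,\cdot):\mathcal D_h\to\mathbb L$ and $\G(t,\cdot):\mathcal D_h\to L^2(\Omega;\mathcal L_2^1)$ are Lipschitz uniformly in $t$, and $\F(\cdot,0)$, $\G(\cdot,0)$ are bounded.
\end{Hypothesis}

\begin{Hypothesis}[H3]
The function $\sigma:\mathcal J\to\mathcal L_2^2$ is deterministic, Borel and bounded.
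\end{Hypothesis}

\begin{Hypothesis}[H4]
Each $\mathcal K_i(t,\cdot):\mathcal D_h\to\mathbb L$ is Lipschitz with a constant $L_i<1/\varpi$, and $\mathcal K_i(\cdot,0)$ is bounded.
\end{Hypothesis}

\begin{Definition}
A \emph{mild solution} of \eqref{sys} is a $z\in\mathcal D_T$ such that $z(t)=\mathcal K_i(t,z_t)$ on each $(t_i,s_i]$ and, on each $(s_i,t_{i+1}]$,
\begin{equation}\label{mild}
\begin{aligned}
z(t)={}&\mathcal T_q(t-s_i)z(s_i)+\int_{s_i}^t\Sq(t-r)[\A u(r)+\F(r,z_r)]\,dr\\
&+\int_{s_i}^t\Sq(t-r)\G(r,z_r)\,d\W(r)+\int_{s_i}^t\Sq(t-r)\sigma(r)\,d\mathcal B^H(r).
\end{aligned}
\end{equation}
The system is \emph{solvable} if it has a mild solution for at least one admissible control.
\end{Definition}

\begin{Theorem}\label{exist}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] Let $z^0$ be a mild solution with control $u^0$, let $a\in[s_m,T)$, and let $f\in L^2_{\mathscr F}(a,T;\Z)$. There is a unique $z^f\in\mathcal D_T$ that equals $z^0$ up to time $a$ and satisfies \eqref{mild} with $\A u^0+f$ in place of $\A u$. The map $f\mapsto z^f(T)$ is Lipschitz.
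\item[(ii)] If (H4) also holds, then \eqref{sys} has a unique mild solution for every admissible control.
\end{enumerate}
\end{Theorem}

\begin{proof}
By \eqref{phase}, Lemma~\ref{volt} applies to the equation for $z^f-z^0\in\mathcal X_a$. This proves (i). For (ii), we proceed interval by interval. On $(s_i,t_{i+1}]$ we use Lemma~\ref{volt}, the fBm term being bounded and mean-square continuous by \eqref{fbm}. On $(t_i,s_i]$ the impulse equation is a contraction with constant $\varpi L_i$.
\end{proof}

\section{Approximate Controllability}\label{s4}

\begin{Definition}
System \eqref{sys} is \emph{approximately controllable} on $\mathcal J$ if the values $z(T)$ of its mild solutions, over all admissible controls, are dense in $\mathbb L$.
\end{Definition}

Let $\V=\overline{\operatorname{Ran}\A}$, and let $\Pi$ be the orthogonal projection onto $\V^\perp$. The linear test is the following.
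\begin{itemize}
\item[{[AC]}] The deterministic system ${}^cD_t^qz=\PP z+\A u$ is approximately controllable in $\Z$ on $\mathcal J$.
\end{itemize}

Let $\mathcal N$ be the closed span of the spaces $R(\zeta)\V$, $\zeta>\omega$. A vector is orthogonal to all states that the linear system reaches from zero exactly when it is orthogonal to $\Sq(t)\V$ for $0<t<T$. By analyticity and uniqueness of the Laplace transform, this means that it is orthogonal to $\mathcal N$. Hence
\begin{equation}\label{AC}
\text{[AC]}\iff\mathcal N=\Z.
\end{equation}

Let $\mathfrak C$ be the algebra of bounded operators on $\Z$ that commute with the resolvent of $\PP$ and map $\V$ into itself. It always contains the scalars.

\begin{Hypothesis}[H5]
There are $\delta_0\in(0,T-s_m)$ and $N_0\ge0$ such that
\begin{equation}\label{H5}
\begin{aligned}
\big\|\Pi\big[\F(t,\psi)-\F(t,\psi')-\LL(t)(\psi-\psi')\big]\big\|_2&\le N_0,\\
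\big\|\G(t,\psi)-\G(t,\psi')-\MM(t)(\psi-\psi')\big\|_2&\le N_0
\end{aligned}
\end{equation}
whenever $t\in[T-\delta_0,T]$ and $\psi=\psi'$ on $(-\infty,-\delta_0]$. Here
\[
\LL(t)\psi=\int_{[-\delta_0,0]}L(t,\theta)\psi(\theta)\,\mu_t(d\theta),\qquad
[\MM(t)\psi]y=\int_{[-\delta_0,0]}\langle M(t,\theta),y\rangle\,\psi(\theta)\,\mu_t(d\theta).
\]
The data are deterministic: $(\mu_t)$ is a Borel family of positive measures of bounded mass, $L$ is bounded and strongly Borel with values in $\mathfrak C$, and $M$ is bounded and Borel with values in $\mathcal Y_1$.
\end{Hypothesis}

Bounded $\F$ and $\G$ satisfy (H5) with $\LL=\MM=0$. Adding to $\F$ a term such as
\[
a_1(t)z(t)+a_2(t)z(t-d(t))+\int_{-\infty}^tk(t,r)z(r)\,dr
\]
preserves (H2) and (H5), provided that $a_1,a_2$ and $d\ge0$ are bounded Borel functions and $k$ is Borel with $|k(t,r)|\le Ch(r-t)$.

Let $a\in[T-\delta_0,T)$. For $x\in\mathcal X_a$, write $(\LL x)(t)=\LL(t)x_t$ and $(\MM x)(t)=\MM(t)x_t$. For $f\in L^2_{\mathscr F}(a,T;\Z)$, let $w=Jf$ be the solution of
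\[
w=\Sq*(\LL w+f)+\Sq\diamond\MM w.
\]
Let $\mathcal R_a$ be the closure in $\mathbb L$ of the subspace $\{(Jf)(T):f\in L^2_{\mathscr F}(a,T;\V)\}$.

\begin{Lemma}\label{reduce}
Assume (H1)--(H3), (H5) and solvability. If $\mathcal R_a=\mathbb L$ for every $a\in[T-\delta_0,T)$, then \eqref{sys} is approximately controllable.
\end{Lemma}

\begin{proof}
Fix a mild solution $z^0$ with control $u^0$, a target $\xi\in\mathbb L$, and $a=T-\delta$ with $0<\delta\le\delta_0$. Choose $f_1\in L^2_{\mathscr F}(a,T;\V)$ with $\|z^0(T)+(Jf_1)(T)-\xi\|_2\le\delta$. For $d\in\mathcal X_a$, put
\[
\Delta_\F(d)(t)=\F(t,z^0_t+d_t)-\F(t,z^0_t)-(\LL d)(t),
\]
and define $\Delta_\G(d)$ in the same way with $\G$ and $\MM$. By Lemma~\ref{volt}, the equation
\[
d=\Sq*\big(\LL d+f_1+\Pi\Delta_\F(d)\big)+\Sq\diamond\big(\MM d+\Delta_\G(d)\big)
\]
has a solution. That lemma, applied to the linear equation and combined with \eqref{short} and \eqref{H5}, gives
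\[
\|d-Jf_1\|_\infty\le CN_0\delta^{q-1/2},
\]
where $C$ is independent of $\delta$ and $f_1$.

Now $z^0+d=z^f$ for the $\V$-valued process $f=f_1-(I-\Pi)\Delta_\F(d)$. The controls $u_n=\A^*(n^{-1}I+\A\A^*)^{-1}f$ are admissible, and $\A u_n\to f$ in $L^2_{\mathscr F}$. By Theorem~\ref{exist}(i), $z^f(T)$ is a limit of terminal states of \eqref{sys}. Its distance from $\xi$ is at most $\delta+CN_0\delta^{q-1/2}$, and $\delta$ is arbitrarily small.
\end{proof}

The next lemma shows that, when $\PP$ is replaced by a large positive number, the memory term cannot cancel the exponential growth.

\begin{Lemma}\label{growth}
Fix $a=T-\delta\in[T-\delta_0,T)$. For all sufficiently large real $\zeta$ and every $b\in\V$, there are a vector $v\in\V$ and a bounded Borel function $x:(a,T]\to\V$ such that
\[
x=k_\zeta*(\LL x+v),\qquad x(T)=b,\qquad \|v\|\le Ce^{-\delta\zeta^{1/q}/2}\|b\|.
\]
Here $v$ is regarded as a constant function on $(a,T]$, and $C$ is independent of $\zeta$ and $b$.
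\end{Lemma}

\begin{proof}
Put $s=\zeta^{1/q}$. Moving the Bromwich contour onto the negative axis gives
\[
k_\zeta(t)=\frac{s}{q\zeta}e^{st}+\varrho(t),\qquad
\varrho(t)=\frac1\pi\int_0^\infty\frac{e^{-rt}r^q\sin q\pi}{r^{2q}-2\zeta r^q\cos q\pi+\zeta^2}\,dr\ge0.
\]
The transform of $\varrho$ is $(\lambda^q-\zeta)^{-1}-s/(q\zeta(\lambda-s))$. Letting $\lambda\downarrow0$, we find $\int_0^\infty\varrho=(1/q-1)/\zeta\le1/\zeta$.

On bounded Borel functions $g:(a,T]\to\V$ we use the norm $\|g\|_*=\sup_te^{s(T-t)/2}\|g(t)\|$. Since $\LL$ is causal, $\|\LL g\|_*\le\ell\|g\|_*$ with $\ell$ independent of $\zeta$. Given $g$, define
\[
v=\frac{b-(k_\zeta*g)(T)}{\int_0^\delta k_\zeta},\qquad f=g+v,\qquad x=k_\zeta*f.
\]
Then $x(T)=b$. For large $\zeta$,
\[
\int_0^\delta k_\zeta\ge\frac{e^{s\delta}}{2\zeta},\qquad
\|(k_\zeta*g)(T)\|\le\frac{5e^{s\delta/2}}{\zeta}\|g\|_*,\qquad 2\zeta e^{-s\delta/2}\le1.
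\]
Consequently,
\begin{equation}\label{vbound}
e^{s\delta/2}\|v\|\le\|b\|+10\|g\|_*,\qquad \|f\|_*\le\|b\|+11\|g\|_*.
\end{equation}
Using $x(T)=b$, we rewrite $x$ as
\[
x(t)=e^{-s(T-t)}\big[b-(\varrho*f)(T)\big]-\frac{s}{q\zeta}\int_t^Te^{s(t-r)}f(r)\,dr+(\varrho*f)(t).
\]
This yields $\|x\|_*\le\|b\|+6\|f\|_*/\zeta$. The linear part of the affine map $g\mapsto\LL x$ is obtained by setting $b=0$, so its norm is at most $66\ell/\zeta$. For large $\zeta$ the map therefore has a fixed point with $\|g\|_*\le C\|b\|$, and \eqref{vbound} gives the bound on $v$.
\end{proof}

\begin{Theorem}\label{main}
Assume (H1)--(H3), and (H5) with $\MM=0$. Suppose that \eqref{sys} is solvable, as it is under (H4). Then \eqref{sys} is approximately controllable on $\mathcal J$ if and only if [AC] holds.
\end{Theorem}

\begin{proof}
We divide the argument into three steps.

\emph{Step 1. Under [AC], the linear equation with memory approximates every deterministic target.}
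Fix $a=T-\delta\in[T-\delta_0,T)$. Since $\MM=0$, the operator $J$ preserves deterministic functions. Let $\eta\in\Z$ be orthogonal to $(Jf)(T)$ for all $f\in L^2(a,T;\V)$.

Take $b\in\V$, and let $x,v$ be given by Lemma~\ref{growth}. Convolving the second identity in \eqref{ids} with $\LL x+v$, and using that $\LL$ commutes with $R(\zeta)$, we obtain
\[
R(\zeta)x=\Sq*\big(\LL R(\zeta)x+x+R(\zeta)v\big).
\]
Thus $R(\zeta)x=Jx+JR(\zeta)v$. Since $x$ is $\V$-valued, evaluation at $T$ gives
\begin{equation}\label{decay}
|\langle R(\zeta)b,\eta\rangle|=|\langle(JR(\zeta)v)(T),\eta\rangle|\le Ce^{-\delta\zeta^{1/q}/2}
\end{equation}
for large real $\zeta$.

The function $\Phi(w)=\langle R(\omega+1+w^{2\theta_0/\pi})b,\eta\rangle$ is holomorphic for $\operatorname{Re}w>0$, and bounded and continuous for $\operatorname{Re}w\ge0$. As $2\theta_0/(q\pi)>1$, estimate \eqref{decay} shows that $e^{nw}\Phi(w)$ is bounded on the positive axis for every $n$. Apply the Phragm\'en--Lindel\"of principle in the two quadrants and then in the half-plane. It gives $|e^{nw}\Phi(w)|\le\sup|\Phi|$. Letting $n\to\infty$, we get $\Phi=0$. Hence $\eta\perp\mathcal N$, and $\eta=0$ by \eqref{AC}.

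\emph{Step 2. Sufficiency.}
Let $a\le a'<T$, $\Omega'\in\mathscr F_{a'}$ and $f\in L^2(a',T;\V)$. Then $1_{\Omega'}f$ is predictable, and $J(1_{\Omega'}f)=1_{\Omega'}Jf$. By Step 1 at time $a'$, the space $\mathcal R_a$ contains $1_{\Omega'}y$ for every $y\in\Z$. By \eqref{left}, $\mathcal R_a=\mathbb L$, and Lemma~\ref{reduce} applies.

\emph{Step 3. Necessity.}
Suppose that $\mathcal N\ne\Z$, and let $\Pi_0$ be the orthogonal projection onto $\mathcal N^\perp$. The space $\mathcal N$ contains $\V$, because $\zeta R(\zeta)\to I$ strongly. It is invariant under $\mathfrak C$. By the resolvent identity it is invariant under $R(\zeta)$, and hence under $\Sq(t)$.

Put $a=T-\delta_0$. Choose $y\in\mathcal Y_1$ such that $\beta=\langle\W(T)-\W(a),y\rangle$ is nondegenerate, and set $\epsilon=\beta^2-\E\beta^2$. This variable is orthogonal to all square integrable $\mathscr F_a$-measurable variables and to the fBm term in \eqref{mild}. It is also orthogonal to $\int_a^tG\,d\W$ when every $G(r)$ is $\mathscr F_a$-measurable. Indeed, reversing the sign of the increments of $\W$ after $a$ preserves $\epsilon$ and changes the sign of this integral.

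Let $z$ be any mild solution, and write $z=\hat z+d$ with $d=1_{(a,T]}z$. In \eqref{mild}, expand $\F$ and $\G$ around $\hat z$ by means of \eqref{H5}. Multiply by $\epsilon$, take expectations, and apply $\Pi_0$. The terms determined by $\hat z$ disappear, as do the fBm term and the control. Thus $Y(t)=\Pi_0\E[\epsilon\,d(t)]$ satisfies
\[
Y=(\Pi_0\Sq)*\LL Y+Y_0,\qquad \|Y_0\|_\infty\le CN_0.
\]
By Lemma~\ref{volt}, $\|\Pi_0\E[\epsilon z(T)]\|$ is bounded independently of $z$ and of the control. If $0\ne\eta\in\mathcal N^\perp$ and $n$ is large, the target $n\epsilon\eta$ therefore cannot be approximated.
\end{proof}

\begin{Remark}
The case $\LL=0$ gives the controllability theorem of \cite{HDDT} without its hypotheses (H6)--(H9), together with its converse. Our controls are adapted, whereas the control formula in \cite{HDDT} contains stochastic integrals up to the terminal time.
\end{Remark}

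\begin{Remark}
Neither condition in the definition of $\mathfrak C$ can be dropped. Take $m=0$, $\G=0$, $\sigma=0$ and $\F(t,\psi)=L\psi(0)$. In $\mathbb R^2$, let $\PP=\operatorname{diag}(0,1)$, $\A u=(u,u)$ and $L=-\PP$; this $L$ commutes with $\PP$. In $\mathbb R^3$, let $\PP x=(0,x_1,x_2)$, $\A u=(u,0,0)$ and $Lx=(0,0,-x_2)$; this $L$ preserves $\V$. In both cases [AC] holds, but \eqref{sys} is not approximately controllable.
\end{Remark}

We now allow linear growth in both coefficients. Put $\V_\infty=\V\cap\bigcap_k\mathcal D(\PP^k)$.

\begin{Theorem}\label{kalman}
Assume (H1)--(H3), (H5) and solvability. If the spaces $\PP^k\V_\infty$, $k\ge0$, span a dense subspace of $\Z$, then \eqref{sys} is approximately controllable on $\mathcal J$.
\end{Theorem}

\begin{proof}
Fix $a\in[T-\delta_0,T)$. Define $J_0$ like $J$, with $g_qI$ in place of $\Sq$. Picard iteration shows that $J_0$ commutes with $R(\zeta)$. It also preserves the processes with values in any closed $\mathfrak C$-invariant subspace.

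If $f,\PP f\in\mathcal X_a$ and $x=J_0f$, then $\PP x=J_0\PP f$. The first identity in \eqref{ids} and the stochastic Fubini theorem give
\[
\Sq*(\LL x+f)+\Sq\diamond\MM x=x+\Sq*\PP x.
\]
Hence $Jf=J_0f+JJ_0\PP f$. For $b\in\V_\infty$ and a bounded scalar predictable process $v$, iteration yields
\begin{equation}\label{exp}
J(vb)=\sum_{j=0}^kJ_0^{j+1}(v\PP^jb)+JJ_0^{k+1}(v\PP^{k+1}b).
\end{equation}

Let $\mathcal N_k$ be the closed span of the $\PP^j\V_\infty$ with $j<k$; it is $\mathfrak C$-invariant. We prove by induction that $L^2(\Omega,\mathscr F_T;\mathcal N_k)\subset\mathcal R_a$, starting from $\mathcal N_0=\{0\}$. Take $a'\in[a,T)$, $\Omega'\in\mathscr F_{a'}$, $0<\delta<T-a'$, and
\[
v=\Gamma(q(k+1)+1)\,\delta^{-q(k+1)}1_{\Omega'}1_{(T-\delta,T]}.
\]
Evaluate \eqref{exp} at $T$. The terms with $j<k$ belong to $\mathcal R_a$ by the induction hypothesis. On $\mathcal X_{T-\delta}$, Lemma~\ref{volt} and \eqref{short} show that $J$ and $J_0$ have norm $O(\delta^q)$, while $f\mapsto J_0f-g_q*f$ has norm $O(\delta^{2q-1/2})$. So the term with $j=k$ equals $1_{\Omega'}\PP^kb+O(\delta^{q-1/2})$, and the remainder is $O(\delta^q)$.

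Letting $\delta\to0$ gives $1_{\Omega'}\PP^kb\in\mathcal R_a$, and \eqref{left} completes the induction. Thus $\mathcal R_a=\mathbb L$, and Lemma~\ref{reduce} applies.
\end{proof}

\section{Lack of Approximate Controllability}\label{s5}

In this section $1/2<q<1$, and $\W$ is a standard real Wiener process. We take
\begin{equation}\label{FG}
\F(t,\psi)=\alpha\int_{-\infty}^0e^{\nu_1\theta}\psi(\theta)\,d\theta,\qquad
\G(t,\psi)=c\,\psi(0)\quad\text{or}\quad\G(t,\psi)=c\int_{-\infty}^0e^{\nu_2\theta}\psi(\theta)\,d\theta.
\end{equation}
Here $\alpha\in\mathbb R$, $c\ne0$, $\nu_j>0$ and $e^{\nu_j\theta}\le Ch(\theta)$. Both (H2) and (H5) hold, with $\MM\ne0$.

We need two deterministic lemmas. For smooth $\beta$ vanishing near $0$, write $D^q\beta=g_{1-q}*\beta'$. Let $\mathbb D$ be the closed disc with diameter $[2/11,2]$, which is the image of $\{|w-3|\le5/2\}$ under $w\mapsto1/w$. We write $\|\cdot\|_{\mathbb D}$ for the supremum norm on it.

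\begin{Lemma}\label{runge}
There is $\Lambda>0$ with the following property. For each integer $n\ge0$ and each $\varepsilon\in(0,1]$, there is a linear map $F\mapsto\beta\in C_c^\infty(0,1/8)$, defined for $F$ holomorphic near $\mathbb D$ and real on the real axis, such that
\[
\|D^q\beta-F\|_{C^n[1/4,1]}\le C_n\varepsilon\|F\|_{\mathbb D},\qquad
\|\beta\|_{C^n}\le C_n\varepsilon^{-\Lambda}\|F\|_{\mathbb D}.
\]
The exponent $\Lambda$ does not depend on $n$.
\end{Lemma}

\begin{proof}
Let $\|F\|_{\mathbb D}=1$, and let $p(w)=\sum_{j\le k}p_jw^j$ be the Taylor polynomial of degree $k$ of $w^{-q-1}F(1/w)$ at $w=3$. Cauchy's estimates give
\[
\sum_j|p_j|\le C2^k,\qquad |w^{-q-1}F(1/w)-p(w)|\le C(9/10)^k\quad\text{for }|w-3|\le9/4.
\]
If $\beta\in C_c^\infty(0,\lambda)$ has moments $\beta_j=\int r^j\beta(r)\,dr$, then for $t>\lambda$,
\[
D^q\beta(t)=\frac1{\Gamma(-q)}\int\frac{\beta(r)\,dr}{(t-r)^{q+1}}=t^{-q-1}\sum_{j\ge0}d_j\beta_jt^{-j},\qquad d_j=\frac1{\Gamma(-q)}\binom{q+j}{j}.
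\]
Since $q<1$, we have $C^{-1}\le|d_j|\le C(j+1)$.

Fix $\chi_0\in C_c^\infty(0,1)$ with $1_{[1/4,3/4]}\le\chi_0\le1$. Set $\beta(r)=\lambda^{-1}(\chi_0P)(r/\lambda)$, where the polynomial $P$ of degree at most $2k$ is determined by
\[
\beta_j=p_j/d_j\quad(0\le j\le k),\qquad \beta_j=0\quad(k<j\le2k).
\]
The inverse of the Gram matrix $(\int\chi_0r^{i+j}dr)_{i,j\le2k}$ has norm at most $CA^k$, with an absolute constant $A\ge1$. To see this, expand a polynomial in the orthonormal Legendre polynomials of $[1/4,3/4]$, whose coefficients grow at most exponentially with the degree. With $B=4A$, it follows that
\[
\|\chi_0P\|_{C^n}\le C_n(B/\lambda)^k,\qquad |\beta_j|\le C(B/\lambda)^k\lambda^j.
\]
Choose $\lambda=1/(160B)$. For $|w|\le6$,
\[
\sum_{j>2k}|d_j\beta_jw^j|\le C(B/\lambda)^k(12\lambda)^{2k}=C(9/10)^k.
\]
Thus $D^q\beta-F$ extends holomorphically to a fixed neighborhood of $[1/4,1]$, where it is $O((9/10)^k)$. The same bound holds for its derivatives on $[1/4,1]$. Take the least $k$ with $(9/10)^k\le\varepsilon$, and put $\Lambda=\log(B/\lambda)/\log(10/9)$.
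\end{proof}

Put $f(t)=\alpha e^{-\nu_1t}$, and let $\kappa\in L^2_{\rm loc}[0,\infty)$ solve $\kappa=g_q+g_q*f*\kappa$. We consider chains
\begin{equation}\label{chain}
X_j=\gamma_j\kappa+\kappa*X_{j+1},\qquad X_j\in L^2(0,\tau),\quad\gamma_j\in\mathbb R,\quad j\ge0.
\end{equation}
The right side is continuous on $(0,\tau]$, which defines $X_j(\tau)$. The next lemma recovers $\gamma_0$ while using the higher members of the chain only on $[\tau/2,\tau]$.

\begin{Lemma}\label{recover}
There are an integer $N$ and constants $C>0$, $\tau_0\in(0,1]$ with the following property. For each $\tau\in(0,\tau_0]$ there are numbers $c_0,c_1$ and functions $\rho_0,\dots,\rho_{N+1}\in C^1[0,\tau]$ such that
\[
|c_0|+|c_1|\le C,\qquad \rho_j(0)=0,\qquad \|\rho_j'\|_{L^2(0,\tau)}\le C\tau^{q-1/2},\qquad \rho_j|_{[\tau/2,\tau]}=0\ \text{ for }j\ge1,
\]
and every chain \eqref{chain} satisfies
\begin{equation}\label{rec}
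\gamma_0=c_0X_0(\tau)+c_1X_1(\tau)+\sum_{j=0}^{N+1}(\rho_j*X_j)(\tau).
\end{equation}
\end{Lemma}

\begin{proof}
Fix an integer $N\ge\max\{5,2\Lambda+2\}$.

\emph{Step 1. Duality and scaling.}
It suffices to find $a_0,\dots,a_N\in L^2(0,\tau)$ such that
\begin{equation}\label{dual}
a_j=c_j\kappa+\kappa*(a_{j-1}+\rho_j)\quad(0\le j\le N+1),\qquad a_0(\tau)=1,\quad a_j(\tau)=0\ \ (j\ge1),
\end{equation}
where $a_{-1}=a_{N+1}=0$ and $c_j=0$ for $j\ge2$. Indeed, \eqref{chain} and \eqref{dual} give
\[
c_jX_j+(a_{j-1}+\rho_j)*X_j=\gamma_ja_j+a_j*X_{j+1}.
\]
Summing over $j$ and evaluating at $\tau$ yields \eqref{rec}.

Now write
\[
\kappa(\tau t)=\tau^{q-1}\tilde\kappa(t),\quad a_j(\tau t)=\tau^{qj}\tilde a_j(t),\quad
\rho_j(\tau t)=\tau^{q(j-1)}\tilde\rho_j(t),\quad c_j=\tau^{qj+1-q}\tilde c_j.
\]
Then \eqref{dual} becomes the same system on $(0,1]$, where $\tilde\kappa$ is associated with $\tilde f(t)=\alpha\tau^{q+1}e^{-\nu_1\tau t}$. Moreover,
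\begin{equation}\label{scale}
\|\rho_j'\|_{L^2(0,\tau)}\le\tau^{q(j-1)-1/2}\|\tilde\rho_j\|_{C^1[0,1]}.
\end{equation}
All constants below are uniform for $\tau\le1$. The convolution powers of $\tilde\kappa$ are
\[
\tilde\kappa^{*i}=\sum_{n\ge0}\binom{n+i-1}{n}g_{q(n+i)}*\tilde f^{*n}.
\]
Integration along segments extends the $n$th term holomorphically to $\operatorname{Re}t>0$. There it is bounded by $\binom{n+i-1}{n}|\alpha\tau^{q+1}|^ng_{q(n+i)+n}(|t|)$. Hence $\tilde\kappa^{*i}$ is holomorphic and locally uniformly bounded in this half-plane, and it tends locally uniformly to $g_{qi}$ as $\tau\to0$. For $i\ge4$ we have $qi>2$, so $\tilde\kappa^{*i}$ is also bounded in $C^1[0,1]$ and vanishes at $0$.

The operator $\mathsf D\beta=D^q\beta-\tilde f*\beta$ preserves the class of smooth functions on $[0,1]$ that vanish near $0$. On this class,
\[
\tilde\kappa*\mathsf D\beta=\beta,\qquad \|\mathsf D\beta\|_{C^n}\le C_n\|\beta\|_{C^{n+1}}.
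\]

\emph{Step 2. The first $N$ functions.}
Let $e_0=e_1$ be the Dirac mass at $0$. Let $e_2=\dots=e_{N-1}$ be a fixed nonzero, nonnegative function in $C_c^\infty(0,1/8)$. For $b=(b_0,\dots,b_{N-1})\in\mathbb R^N$, define
\[
\bar a_{-1}=0,\qquad \bar a_j=\tilde\kappa*(\bar a_{j-1}+b_je_j)\quad(0\le j<N).
\]
As $\tau\to0$, the matrix of $b\mapsto(\bar a_j(1))_{j<N}$ converges to a triangular matrix with diagonal entries $(g_q*e_j)(1)>0$.

By Step 1, the function $F=\bar a_{N-1}=\sum_jb_j\tilde\kappa^{*(N-j)}*e_j$ extends holomorphically to $\operatorname{Re}t>1/8$, and
\[
F(0)=0,\qquad \|F\|_{\mathbb D}+\|F\|_{C^1[0,1]}\le C|b|.
\]

\emph{Step 3. Terminating the sequence.}
Let $F_1$ solve $F_1'+\nu_1\tau F_1=F$ with $F_1(1)=0$; then $\|F_1\|_{\mathbb D}\le C|b|$. Apply Lemma~\ref{runge} to $F_1$ with $n=N+2$ and $\varepsilon=\tau^{2q}$. Call the result $\hat\beta$, and put $\beta=\hat\beta'+\nu_1\tau\hat\beta$. Since $\tilde f*\beta=\alpha\tau^{q+1}\hat\beta$ vanishes on $[1/4,1]$,
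\[
\mathsf D\beta-F=\Big(\frac d{dt}+\nu_1\tau\Big)(D^q\hat\beta-F_1)\quad\text{on }[1/4,1].
\]
Fix a smooth $\chi$ equal to $0$ on $[0,1/3]$ and to $1$ on $[1/2,1]$. Then $\eta=\chi(\mathsf D\beta-F)$ depends linearly on $b$, and $\|\eta\|_{C^{N+1}}\le C\tau^{2q}|b|$. Define
\[
\tilde a_j=\bar a_j+\mathsf D^{N-1-j}\eta\quad(0\le j<N),\qquad \tilde a_N=\beta.
\]
The convolution equations in \eqref{dual} hold with $\tilde c_0=b_0$, $\tilde c_1=b_1$ and
\[
\tilde\rho_0=\mathsf D^N\eta,\quad \tilde\rho_1=0,\quad \tilde\rho_j=b_je_j\ \ (2\le j<N),\quad
\tilde\rho_N=(1-\chi)(\mathsf D\beta-F),\quad \tilde\rho_{N+1}=-\beta.
\]
We have $\tilde a_N(1)=0$. The matrix of $b\mapsto(\tilde a_j(1))_{j<N}$ differs by $O(\tau^{2q})$ from the matrix in Step 2. For small $\tau$, the remaining endpoint conditions therefore hold for some $b$ with $|b|\le C$.

The $\tilde\rho_j$ have the required vanishing properties. Their $C^1$ norms are $O(\tau^{2q})$ for $j=0$, $O(1)$ for $2\le j<N$, and $O(\tau^{-2q\Lambda})$ for $j\ge N$. Since $N-1-2\Lambda\ge1$, estimate \eqref{scale} finishes the proof.
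\end{proof}

\begin{Theorem}\label{neg}
Let $1/2<q<1$, let $\W$ be a standard real Wiener process, and assume (H1), (H3) and \eqref{FG} with $c\ne0$. Suppose that there is a nonzero $\varphi\in\bigcap_k\mathcal D((\PP^*)^k)$ such that $\varphi_k=(\PP^*)^k\varphi$ satisfies
\begin{equation}\label{phi}
\A^*\varphi_k=0\quad(k\ge0),\qquad \log^+\|\varphi_k\|=o(k^2).
\end{equation}
Then there are constants $\delta_1>0$ and $C_k$ such that every mild solution, for every admissible control, satisfies
\begin{equation}\label{var}
\E\int_{T-\delta}^T|\langle\G(t,z_t),\varphi_k\rangle|^2dt\le C_k\,\E\big\|z(T)-\E[z(T)\mid\mathscr F_{T-\delta}]\big\|^2,\qquad 0<\delta\le\delta_1.
\end{equation}
Moreover, \eqref{sys} is not approximately controllable on $\mathcal J$.
\end{Theorem}

\begin{proof}
Put $x_k(t)=\langle z(t),\varphi_k\rangle$ and $p_k(t)=\langle\G(t,z_t),\varphi_k\rangle$.

\emph{Step 1. A chain that does not involve the control.}
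Let $\xi\mapsto(\nabla_r\xi)_{r\in\mathcal J}$ be the adjoint of the It\^o integral, acting on real or $\Z$-valued square integrable variables. It is a contraction, and it sends $\int G\,d\W$ to $G$. If $\xi$ is $\mathscr F_t$-measurable, then $\nabla_r\xi=0$ for $r>t$. By independence, $\nabla$ annihilates variables that depend only on $\mathcal B^H$.

Apply $\nabla$ to \eqref{mild} on the last interval, choosing jointly measurable versions. For almost every point of $(s_m,T)\times\Omega$, with time coordinate $r$ and $\tau=T-r$, the functions $\Xi(t)=\nabla_rz(r+t)$ and $U(t)=\nabla_ru(r+t)$ are square integrable on $(0,\tau)$. They satisfy
\[
\Xi=\Sq(\cdot)\G(r,z_r)+\Sq*(f*\Xi+\A U)
\]
for almost every $t$, and also at $t=\tau$. Set $X_k=\langle\Xi,\varphi_k\rangle$. The first identity in \eqref{ids} and $\A^*\varphi_k=0$ give $X_k=p_k(r)g_q+g_q*(f*X_k+X_{k+1})$. Equivalently,
\begin{equation}\label{schain}
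X_k=p_k(r)\kappa+\kappa*X_{k+1}.
\end{equation}

\emph{Step 2. Proof of \eqref{var}.}
The function $Y_k(t)=\nabla_rp_k(r+t)$ equals $cX_k$ or $c\,e^{-\nu_2(\cdot)}*X_k$, according to the choice of $\G$. For $\rho\in C^1[0,\tau]$ with $\rho(0)=0$, we have, respectively,
\begin{equation}\label{XY}
\rho*X_k=c^{-1}\rho*Y_k\qquad\text{or}\qquad\rho*X_k=c^{-1}(\rho'+\nu_2\rho)*Y_k.
\end{equation}
Apply Lemma~\ref{recover} to the chain \eqref{schain}, starting at index $k$. For $T-r\le\tau_0$, we obtain
\begin{align*}
|p_k(r)|^2\le{}&C\sum_{j=0}^1|\nabla_rx_{k+j}(T)|^2\\
&+C(T-r)^{2q-1}\bigg[\int_r^T|\nabla_rp_k(t)|^2dt+\sum_{j=1}^{N+1}\int_{(r+T)/2}^T|\nabla_rp_{k+j}(t)|^2dt\bigg].
\end{align*}
Define
\[
I_k(\delta)=\max_{j\le k}\E\int_{T-\delta}^T|p_j|^2dt,\qquad \Phi_k=\max_{j\le k}\|\varphi_j\|,\qquad
V(\delta)=\big\|z(T)-\E[z(T)\mid\mathscr F_{T-\delta}]\big\|_2^2.
\]
Integrate over $(T-\delta,T)\times\Omega$. Since $\nabla$ is a contraction and $(r+T)/2\ge T-\delta/2$,
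\[
I_k(\delta)\le C_*\Phi_{k+1}^2V(\delta)+C_*\delta^{2q-1}\big[I_k(\delta)+I_{k+N+1}(\delta/2)\big].
\]
The constant $C_*$ is independent of $k$, $\delta$ and the solution. Choose $\delta_1<\min\{\tau_0,T-s_m\}$ with $C_*\delta_1^{2q-1}\le1/2$. For $\delta\le\delta_1$,
\[
I_k(\delta)\le2C_*\Phi_{k+1}^2V(\delta)+(\delta/\delta_1)^{2q-1}I_{k+N+1}(\delta/2).
\]
Put $\vartheta=2^{1-2q}<1$. As $V$ is nondecreasing, $n$ iterations give
\[
I_k(\delta)\le2C_*V(\delta)\sum_{i=0}^{n-1}\vartheta^{i(i-1)/2}\Phi_{k+1+i(N+1)}^2
+\vartheta^{n(n-1)/2}\Phi_{k+n(N+1)}^2\,\E\int_{s_m}^T\|\G(t,z_t)\|^2dt.
\]
By \eqref{phi}, the series converges and the last term tends to zero as $n\to\infty$. This proves \eqref{var}.

\emph{Step 3. A target that cannot be approximated.}
Let $a=T-\delta_1$, $a'=T-\delta_1/2$ and $\epsilon=\W(a')-\W(a)$. Suppose that $z(T)\to\epsilon\varphi$ in $\mathbb L$ along a sequence of mild solutions. The limit is $\mathscr F_{a'}$-measurable. By \eqref{var}, each $p_k$ stays bounded in $L^2((a,T)\times\Omega)$, and $p_0\to0$ in $L^2((a',T)\times\Omega)$.

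On $(a,T]$, put
\[
y_k(t)=\E[\epsilon x_k(t)],\qquad w_k(t)=\E[\epsilon p_k(t)],\qquad b_k(t)=1_{(a,a')}(t)\,\E p_k(t).
\]
Then $b_k$ and $w_k$ stay bounded in $L^2(a,T)$, and $w_0\to0$ in $L^2(a',T)$. Also $w_k=cy_k$ or $w_k=c\,e^{-\nu_2(\cdot)}*y_k$. Since $\E[\epsilon\xi]=\E\int_a^{a'}\nabla_r\xi\,dr$, equation \eqref{schain} gives $y_k=\kappa*(b_k+y_{k+1})$. Therefore
\[
y_0=\sum_{k=0}^3\kappa^{*(k+1)}*b_k+\kappa^{*4}*y_4.
\]
The kernel $\kappa^{*4}$ is $C^1$ and vanishes at $0$. As in \eqref{XY}, the last term is thus the convolution of $w_4$ with a fixed $L^2$ kernel. Hence the functions $y_0$ are uniformly bounded and equicontinuous, and a subsequence converges uniformly to a continuous function $y$.

On $(a',T)$, either $y=0$ or $e^{-\nu_2(\cdot)}*y=0$. In the second case, differentiation again gives $y=0$ there. So $y(T)=0$. But $y(T)=\|\varphi\|^2\,\E\epsilon^2>0$, a contradiction.
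\end{proof}

\section{Example}\label{s6}

Let $1/2<q<1$, and let $O\subset(0,\pi)$ be a nonempty finite union of open intervals. With a standard real Wiener process $\W$, consider
\begin{equation}\label{ex}
\begin{cases}
{}^cD_t^qy=\partial_x^2y+1_Ou+\alpha\displaystyle\int_{-\infty}^te^{4(r-t)}y(r,x)\,dr\\
\qquad\quad+\,c\displaystyle\int_{-\infty}^te^{6(r-t)}y(r,x)\,dr\,\dfrac{d\W}{dt}+\sigma(t)\dfrac{d\mathcal B^H}{dt},&t\in(s_i,t_{i+1}],\\
y(t,x)=\displaystyle\int_{-\infty}^tG_i(r-t)y(r,x)\,dr,&t\in(t_i,s_i],\\
y(t,0)=y(t,\pi)=0,\qquad y_0=\phi.
\end{cases}
\end{equation}
For $\alpha=c=1$, this is the example of \cite{HDDT} with the control acting on $O$.

Take $\Z=\mathcal U=L^2(0,\pi)$, the Dirichlet Laplacian as $\PP$, $\A u=1_Ou$, and $h(\theta)=e^{2\theta}$. Assume (H3), and let the $G_i$ be Borel with $|G_i|\le h$. Then (H1)--(H5) hold, with $\varpi=1/2$ and $L_i=1$.

Condition [AC] holds for every $O$. Indeed, if $\eta=\sum_n\eta_n\sin nx$ is orthogonal to $\mathcal N$, then the meromorphic function $1_OR(\zeta)\eta$ vanishes identically. Its residue at $-n^2$ is $\eta_n1_O\sin nx$, so every $\eta_n$ is zero. There are three cases.
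\begin{enumerate}
\item If $c=0$, Theorem~\ref{main} gives approximate controllability for every $O$ and $\alpha$. This persists if $\alpha e^{4(r-t)}$ is replaced by any Borel kernel with $|k(t,r)|\le Ce^{2(r-t)}$, and if terms such as $\sin y+\cos y\,d\W/dt$ are added.
\item If $O$ is dense, then $\A=I$. Theorem~\ref{kalman} gives approximate controllability for all $\alpha$ and $c$.
\item Let $c\ne0$, and let $[x_1,x_2]\subset(0,\pi)$ be an interval of positive length disjoint from $O$. Put
\[
\varphi(x)=\exp\Big(-\frac1{(x-x_1)(x_2-x)}\Big)\quad\text{on }(x_1,x_2),\qquad \varphi=0\quad\text{elsewhere}.
\]
This Gevrey function satisfies $\|\varphi^{(n)}\|_{L^\infty}\le C^{n+1}(n!)^2$, so \eqref{phi} holds. By Theorem~\ref{neg}, the system is not approximately controllable.
\end{enumerate}
Thus \emph{system \eqref{ex} is approximately controllable if and only if $c=0$ or $O$ is dense in $(0,\pi)$}.

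The same criterion holds if the Wiener term is replaced by $c\,y\,d\W/dt$. In particular, for $c\ne0$ and non-dense $O$, the equation
\[
{}^cD_t^qy=\partial_x^2y+1_Ou+c\,y\,\frac{d\W}{dt}
\]
is not approximately controllable for any $q\in(1/2,1)$, although it is for $q=1$ by \cite{Lu}.

\section{Conclusions}\label{s7}

The two boundedness assumptions in the linear test for \eqref{sys} play different roles. The drift may contain a deterministic memory term of any size with coefficients in $\mathfrak C$, and [AC] remains necessary and sufficient. In the diffusion, scalar memory terms are allowed under a Kalman-type condition. Without that condition, an arbitrarily small scalar term can make the test fail when $q<1$.

For general pairs $(\PP,\A)$, a gap remains between the sufficient condition of Theorem~\ref{kalman} and the obstruction \eqref{phi}. Closing it, and treating random memory kernels in the drift, are natural next questions.

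\end{document}
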